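# Multigroup Robustness with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is *multigroup robust* (Hu, Peale and Shen, 2024) if corrupting its training set moves its average prediction on each group by little more than the amount of corruption inside that group. For binary labels, this property is tied to multiaccuracy. With $k$ labels, estimating the label distribution of even one group takes $\Omega(k)$ samples. We ask whether robustness must also pay for the number of labels, and show that it need not. Every family of groups of bounded VC dimension admits a robust algorithm whose sample size is independent of $k$.

We also determine the optimal error. With many labels, it is the solution of $P(\varepsilon)=n\varepsilon^2$, where $P$ is the packing number of the dual set system. This is tight up to a constant depending only on the VC dimension, and a simple splitting algorithm comes within a factor $O(\log n)$ for every family. For halfspaces or boxes in $\mathbb R^D$ the optimal error is $\Theta(n^{-1/(D+2)})$, while $N$ binary attributes require $2^{\Theta(N)}$ samples. For arbitrary $k$, the same equation with a margin dimension in place of $P$ gives the optimal error up to polylogarithmic factors.

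## 1 Introduction

Training data is often damaged in some subpopulations and intact in others. Hu, Peale and Shen [HPS24] asked for learning algorithms that confine such damage. Given a family $\mathcal C$ of overlapping groups, the mean prediction on each $C\in\mathcal C$ should respond only to edits of records in $C$. They achieve this for binary labels with $O(\log|\mathcal C|/\varepsilon^4)$ samples, and they leave the multi-class setting for future work.

Many predictors choose among far more labels than they have training examples. A label may be a product, a web address or a passage of text. In this regime it is unclear whether multigroup robustness is possible at all.

**Robustness for every question about the label.** Each set $A$ of labels defines a binary question: does the label lie in $A$? We require the guarantee of [HPS24] for all such questions simultaneously. In particular, the distribution of answers given to an untouched group may move by at most $\varepsilon$ in total variation.

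A short list of questions fixed in advance would not be enough. Suppose that labels are uniform on a huge set, and that the learner answers with a random training label. An adversary can replace all labels outside $C$ by labels of its own that have the right frequency on every listed question. The predictor still passes every test. Yet if $C$ is half of the population, half of the answers given to $C$ were written by the adversary.

**Multiaccuracy is out of reach.** For binary labels, [HPS24] derive robustness from multiaccuracy and prove that non-trivial robust algorithms must be multiaccurate. Multiaccuracy for all questions at once includes learning a distribution on $k$ labels in total variation, which takes $\Omega(k/\varepsilon^2)$ samples. This leads to our question.

> *Can multigroup robustness be achieved with a sample size independent of the number of labels? If so, which property of the groups determines the cost?*

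**Robustness from homogeneous cells.** A robust learner does not have to estimate the true label distribution of a group. It has to reproduce, on fresh members of the group, the label histogram that it saw in training. It can do so by dividing the domain into cells that each group nearly respects, and answering with a random training label from the cell of the query. The error then comes from groups that cut through cells and from fluctuations in the masses of the cells. Neither source depends on $k$. Our lower bound shows that no algorithm balances the two substantially better.

### 1.1 Our Contributions

- We determine the optimal error with many labels, for every family of groups, in terms of a dual packing number (Theorem 4.6). The bounds are independent of the sizes of the domain and the label set.
- For every number of labels, including two, we determine the optimal error of every family up to polylogarithmic factors (Theorem 4.7). The lower bound uses only label changes and assumes nothing about the predictors that the algorithm can output.
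- We give an algorithm that runs in time polynomial in $n$ and $|\mathcal C|$ and is within $O(\log n)$ of optimal with many labels (Section 6.1).
- We obtain exact rates for geometric groups. We also show that the worst-case sample size is doubly exponential in the VC dimension (Section 7).

## 2 Related Work

**Multigroup Robustness.** The closest work is [HPS24]. Our sufficient condition (Lemma 5.2) is their uniform convergence argument, applied to all questions at once. The first step of our lower bound is their comparison with constant labelings. A direct adaptation of their algorithm audits $2^k|\mathcal C|$ tests, so its sample bound grows at least linearly with $k$. We know of no earlier guarantee independent of $k$, and no earlier characterization of the optimal error for a given family.

**Multiaccuracy with Many Labels.** Multiaccuracy originates in [HKRR18, KGZ19], and multi-class versions are studied in [DLLT23]. Gopalan, Hu and Rothblum [GHR24] require a binary calibration guarantee for every subset of labels, using $\mathrm{poly}(k)$ samples. Hu, Peale and Reingold [HPR22] characterize the sample complexity of binary multiaccuracy through metric entropy and fat-shattering. Recent work gives sharp bounds for multi-group learning [BDH26, Oko26]. These results concern accuracy on uncorrupted i.i.d. data.

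**Low-Crossing Partitions and Margins.** The link between dual packings and structures that every set rarely crosses is due to Welzl and Chazelle [Wel88, CW89]. We use Haussler's variance lemma, with random coordinates, as he does in his packing bound [Hau95]. Algorithm 1 is analyzed by an entropy increment, as in Tao's proof of the regularity lemma [Tao06]. Our margin dimension is a variant of Guermeur's margin Natarajan dimension [Gue07]. For general $k$ we use the disambiguation theorem of [AHHM21] and the exponential shifts of [MPX13].

## 3 Preliminaries and Notation

The domain $X$ and the label set $Y$ are finite, with $k=|Y|\ge2$. The family $\mathcal C\subseteq2^X$ contains $X$ and at least one nonempty proper subset. We write $d$ for its VC dimension. Its dual VC dimension $d^*$ is the largest number of groups whose Venn diagram has no empty cell, and satisfies $1\le d^*<2^{d+1}$ [Ass83]. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless subscripted.

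A predictor $p$ maps each $x$ to a distribution on $Y$, and $p(x,A)$ is the probability that it gives to $A\subseteq Y$. Functions $h:X\to Y$ are viewed as predictors. A learning algorithm is a deterministic map from datasets to predictors. For a distribution $\mathcal D$ on $X$ and a dataset $S=((x_i,y_i))_i$, put

$$M_{\mathcal D}(p,C,A)=\mathbb E_{x\sim\mathcal D}\big[p(x,A)\mathbf 1_C(x)\big],\qquad N_S(C,A)=\#\{i:x_i\in C,\ y_i\in A\}.$$

We write $\mathcal D_S$ for the empirical distribution of the features, and $M_S$ for $M_{\mathcal D_S}$. As in [HPS24], $S\Delta_XS'$ is the multiset symmetric difference of the features of two datasets.

We use four known results.

**Fact 3.1** [VC71, Tal94]. For a family of sets of VC dimension $V\ge1$, with probability at least $1-\delta$ over $n$ i.i.d. points, all empirical frequencies are within $O\big(\sqrt{(V+\log(1/\delta))/n}\big)$ of their expectations.

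**Fact 3.2** [Hau95]. If the support of a random vector $b\in\{0,1\}^s$ has VC dimension at most $V$, then $\sum_j\mathbb E\operatorname{Var}(b_j\mid b_{-j})\le V$.

**Fact 3.3** [HL95]. A class of functions from $r$ points to $k$ labels with Natarajan dimension at most $F$, where $1\le F\le r$, has at most $(erk^2/F)^F$ members.

**Fact 3.4** [AHHM21]. For a class of partial Boolean functions on $X$ with VC dimension at most $V$, there is a class of $|X|^{O(V\log|X|)}$ total functions that contains an extension of each of them. Here a set is shattered if every Boolean pattern on it is realized by a function defined on all of it.

## 4 Multi-Class Multigroup Robustness

**Definition 4.1 (Multi-Class Multigroup Robustness).** An algorithm $\mathcal A$ is *$(\mathcal C,n,\varepsilon,\delta)$-robust* if, for every distribution $\mathcal D$ on $X$, the following holds with probability at least $1-\delta$ over i.i.d. $x_1,\dots,x_n\sim\mathcal D$. For every labeling $S$ of these points and every dataset $S'$ of size $1\le m\le2n$, the predictors $p=\mathcal A(S)$ and $p'=\mathcal A(S')$ satisfy

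$$|M_{\mathcal D}(p,C,A)-M_{\mathcal D}(p',C,A)|\le\frac{|N_S(C,A)-N_{S'}(C,A)|}{n}+\frac{|(S\Delta_XS')\cap C|}{n}+\varepsilon\tag{1}$$

for all $C\in\mathcal C$ and all $A\subseteq Y$.

For $Y=\{0,1\}$ and $A=\{1\}$, this is the inequality of [HPS24]. Their error bound grows with $m/n$, and we fix $m\le2n$ to remove that parameter.

An algorithm that ignores its input is robust, so we also need an accuracy requirement. Our algorithms meet the first requirement below. Our lower bounds assume only the second, which is a special case of the first.

**Definition 4.2 (Accuracy).** An algorithm is *multiaccurate for fixed questions* if, for each distribution $Q$ on $X\times Y$ and each $A\subseteq Y$, its output $p$ on $n$ i.i.d. examples satisfies

$$\max_{C\in\mathcal C}|M_{Q_X}(p,C,A)-Q(C\times A)|\le\varepsilon$$

with probability at least $1-\delta$. It is *unanimous* if, for each $\mathcal D$ and each label $u$, its output on $n$ i.i.d. points all labeled $u$ satisfies $M_{\mathcal D}(p,X,\{u\})\ge1-\varepsilon$ with probability at least $1-\delta$.

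The **optimal error** $\varepsilon_k^*(n)$ is the infimum of the $\varepsilon$ for which some algorithm is both robust and unanimous with $\delta=1/100$. We describe it using two quantities.

**Definition 4.3 (Dual Packing Number).** For a distribution $\pi$ on $\mathcal C$, let

$$d_\pi(x,x')=\Pr_{C\sim\pi}[\mathbf 1_C(x)\ne\mathbf 1_C(x')].$$

$P(\gamma)$ is the largest number of points of $X$ that are pairwise at distance at least $\gamma$ under some $d_\pi$.

**Definition 4.4 (Margin Dimension).** A *vote* is a function

$$f(x,y)=\mathbb E_{C\sim\pi}[\mathbf 1_C(x)a_C(y)],$$

where $\pi$ is a distribution on $\mathcal C$ and each $a_C\in[-1,1]^Y$. Label $u$ *wins by $\gamma$* at $x$ if $f(x,u)\ge f(x,y)+\gamma$ for all $y\ne u$.

$F_k(\gamma)$ is the largest $r$ for which there are points $z_1,\dots,z_r$ and labels $u_i^0\ne u_i^1$ with the following property. For each $b\in\{0,1\}^r$, some vote $f_b$ makes $u_i^{b_i}$ win by $\gamma$ at $z_i$ for all $i$.

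Votes form a symmetric convex polytope. We write $f^{\max}(x)=\max_yf(x,y)$ and $f(x,p)=\mathbb E_{y\sim p(x)}f(x,y)$. As $k$ grows, the margin dimension saturates at the packing number.

**Lemma 4.5.** For $0<\gamma\le1/2$,

$$\min\{P(2\gamma),\lfloor k/2\rfloor\}\le F_k(\gamma)\le P(\gamma/2),\qquad d\le F_k(\gamma)\le\frac{8(k+\ln|\mathcal C|)}{\gamma^2}.$$

Moreover, under any one vote, at most $2F_k(\gamma)+1$ labels win by $2\gamma$ somewhere in $X$.

Both $P$ and $F_k$ are non-increasing. Define the critical scales

$$\rho(n)=\inf\{\gamma>0:P(\gamma)\le n\gamma^2\},\qquad\rho_k(n)=\inf\{\gamma>0:F_k(\gamma)\le n\gamma^2\}.$$

They satisfy $n^{-1/2}\le\rho(n)\le1$ and $n^{-1/2}\le\rho_k(n)\le2$. Our main results say that these scales are the optimal errors.

**Theorem 4.6 (Many Labels).** For every $\mathcal C$, $n$ and $k$,

$$\varepsilon_k^*(n)\le O\big(\min\{d^*,\log(2n)\}\big)\cdot\rho(n).$$

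If $k\ge2n$, then also $\varepsilon_k^*(n)\ge\Omega(\rho(n))$.

**Theorem 4.7 (Any Number of Labels).** For every $\mathcal C$, $n$ and $k$,

$$\Omega(\rho_k(n))\le\varepsilon_k^*(n)\le O\big(\log^3(kn|X|)\big)\cdot\rho_k(n).$$

The algorithms behind both upper bounds are multiaccurate for fixed questions with the same error. For general $\delta$, their error increases by $O(\sqrt{\log(1/\delta)/n})$. Proofs omitted from the main text are in Appendix A.

## 5 Multigroup Robustness from Histogram Matching

With many labels, the role of multiaccuracy passes to a different property: agreement with the label histogram of the sample in every group. We show that a form of this property is sufficient, and then that a form of it is necessary.

### 5.1 Sufficient Conditions

**Definition 5.1.** A predictor $p$ *$\alpha$-matches* $S$ if $\big|M_S(p,C,A)-N_S(C,A)/|S|\big|\le\alpha$ for all $C$ and $A$. For $\mathcal H\subseteq Y^X$, let $V(\mathcal H)$ be the VC dimension of

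$$\{C\cap h^{-1}(A):C\in\mathcal C,\ h\in\mathcal H,\ A\subseteq Y\}.$$

**Lemma 5.2 (Robustness from Matching).** Suppose that on every dataset of size at most $2n$, algorithm $\mathcal A$ outputs an $\alpha$-matching predictor in $\operatorname{conv}\mathcal H$. Then $\mathcal A$ is robust, and multiaccurate for fixed questions, with error

$$3\alpha+O\Big(\sqrt{(V(\mathcal H)+\log(1/\delta))/n}\Big).$$

Call $\mathcal H$ *$\alpha$-responsive* if, for every vote $f$ and every distribution $\mu$ on $X$, some $h\in\mathcal H$ has $\mathbb E_\mu[f^{\max}(x)-f(x,h(x))]\le\alpha$.

**Lemma 5.3.** If $\mathcal H$ is $\alpha$-responsive, then every dataset is $\alpha$-matched by some predictor in $\operatorname{conv}\mathcal H$.

### 5.2 Lower Bounds

**Lemma 5.4 (Matching Is Necessary).** There is an absolute constant $K\ge1$ with the following property. Suppose that, with $\delta=1/100$ and error $\varepsilon$, algorithm $\mathcal A$ is unanimous and satisfies Definition 4.1 for those $S'$ that differ from $S$ only in their labels. Then $n^{-1/2}\le16\varepsilon$. Moreover, for every $\mathcal D$, with probability at least $0.95$ over the features:

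1. For every labeling $S$, group $C$ and question $A$, we have $|M_{\mathcal D}(\mathcal A(S),C,A)-N_S(C,A)/n|\le K\varepsilon$.
2. For every vote $f$ and every labeling $S$ with $f(x_i,y_i)=f^{\max}(x_i)$ for all $i$, we have $\mathbb E_{\mathcal D}[f^{\max}(x)-f(x,\mathcal A(S))]\le K\varepsilon$.

On a set shattered with margin much larger than $\varepsilon$, the second property forces the algorithm to reproduce each labeling at most points. The first property then lets us recover $\mathcal D$ from the unlabeled sample, by running the algorithm on all labelings. The sample must therefore be large enough to learn a distribution on the shattered set.

**Theorem 5.5 (Lower Bound).** Under the hypotheses of Lemma 5.4, $\varepsilon\ge\Omega(\rho_k(n))$. If $k\ge2n$, then also $\varepsilon\ge\Omega(\rho(n))$.

## 6 Implementing Multi-Class Multigroup Robustness

### 6.1 A Splitting Algorithm

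Let $\mathcal H_s$ consist of the functions $X\to Y$ that are determined by membership in some $s$ groups. Counting these functions would introduce a dependence on $k$ and $|\mathcal C|$. The next lemma avoids counting.

**Lemma 6.1.** $V(\mathcal H_s)\le P\big(1/(2s+2)\big)$.

*Proof.* Suppose that $z_1,\dots,z_r$ are shattered. Each $I\subseteq[r]$ is then cut out by a Boolean function of a list of $s+1$ groups. Define $\pi$ by choosing $I$ uniformly and then choosing a uniform entry of its list. For $i\ne j$, with probability $1/2$ the set $I$ contains exactly one of $i,j$. In that case some group in the list separates $z_i$ from $z_j$. Hence $d_\pi(z_i,z_j)\ge1/(2s+2)$. ∎

For a distribution $\mu$ and a partition $\Pi$ of $X$, define the *impurity* of a group by

$$\operatorname{imp}_\mu(C\mid\Pi)=\sum_{B\in\Pi,\ \mu(B)>0}\mu(B)\,q_B(1-q_B),\qquad q_B=\mu(C\mid B).$$

> **Algorithm 1: Split and Resample**
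>
> **Parameters:** $\mathcal C$ and $\alpha>0$. **Input:** a dataset $S$.
>
> **Step 1: Splitting.** Start with $\Pi=\{X\}$. While some $C\in\mathcal C$ has $\operatorname{imp}_{\mathcal D_S}(C\mid\Pi)>\alpha$, take the first such $C$ and split every cell of $\Pi$ by it.
>
> **Step 2: Prediction.** Let $p(x)$ be the empirical label distribution of the cell containing $x$. If that cell has no data, use the label distribution of all of $S$.

**Lemma 6.2.** On a dataset of size $m$, Algorithm 1 performs at most $\log_2m/(4\alpha)$ iterations. If it performs at most $s$ iterations, its output lies in $\operatorname{conv}\mathcal H_s$. The output $\alpha$-matches the dataset.

**Theorem 6.3.** Suppose that $\gamma\le1/4$ and $P(\gamma)\le n\gamma^2$. With $\alpha=\gamma\log_2(2n)$, Algorithm 1 is robust, and multiaccurate for fixed questions, with error $O\big(\gamma\log(2n)+\sqrt{\log(1/\delta)/n}\big)$.

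*Proof.* On datasets of size at most $2n$, the algorithm performs at most $s=\lfloor1/(4\gamma)\rfloor$ iterations. Since $2s+2\le1/\gamma$, Lemma 6.1 gives $V(\mathcal H_s)\le P(\gamma)\le n\gamma^2$. Apply Lemmas 6.2 and 5.2. ∎

The algorithm needs to store only the chosen groups and the occupied cells. Given membership tests for the groups, it runs in time polynomial in $n$ and $|\mathcal C|$.

### 6.2 Averaging over Partitions

Averaging several partitions replaces the factor $\log(2n)$ by $d^*$.

**Lemma 6.4.** $\mathcal H_s$ is $\frac{4d^*}{s+1}$-responsive.

*Proof of Theorem 4.6.* The lower bound is Theorem 5.5. For the upper bound, take $\gamma=2\rho(n)$, so that $P(\gamma)\le n\gamma^2$. Since $\varepsilon_k^*(n)\le1$, we may assume $\gamma\le1/4$. Theorem 6.3 gives error $O(\gamma\log(2n))$. With the same $s$ as in its proof, $\mathcal H_s$ is $16d^*\gamma$-responsive and $V(\mathcal H_s)\le n\gamma^2$. Lemmas 5.3 and 5.2 then give error $O(d^*\gamma)$. ∎

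### 6.3 Adapting to the Number of Labels

With few labels, $F_k$ can be far smaller than $P$. The margin dimension controls a vote only at points with a clear winner, whereas a responsive class must also handle near ties. We break ties with random shifts at two scales. A large shift creates a clear winner with constant probability, and agreement among several small shifts certifies the answer.

**Lemma 6.5.** For $0<\gamma\le1/2$, there is an $O(\gamma\log^2k)$-responsive class $\mathcal H$ with

$$V(\mathcal H)=O\big(F_k(\gamma)\log^2k\,\log^2|X|\,\log^2(1/\gamma)\big).$$

*Proof of Theorem 4.7.* The lower bound is Theorem 5.5. For the upper bound, take $\gamma=2\rho_k(n)$, which we may assume is at most $1/2$. Then $F_k(\gamma)\le n\gamma^2$ and $1/\gamma\le\sqrt n$. Combine Lemmas 6.5, 5.3 and 5.2. ∎

## 7 Examples

**Corollary 7.1 (All VC Classes).** For every $\mathcal C$ and every $k$, we have $\varepsilon_k^*(n)=O\big(d^*n^{-1/(d^*+2)}\big)$.

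Thus robustness for all questions is achievable at sample sizes where multiaccuracy for all questions is impossible.

**Corollary 7.2 (Geometric Groups).** Let $X\subset\mathbb R^D$. Let $\mathcal C$ consist of $X$ together with all halfspaces, all axis-parallel boxes, or all coordinate thresholds. Then $\varepsilon_k^*(n)=O_D(n^{-1/(D+2)})$. If $X=[q]^D$ with $q\ge n\ge2$, and $k\ge2n$, then

$$\varepsilon_k^*(n)=\Theta_D\big(n^{-1/(D+2)}\big).$$

**Corollary 7.3 (Binary Attributes).** Let $X=\{0,1\}^N$, and let $\mathcal C$ consist of $X$ and the $N$ groups $\{x:x_j=1\}$. Error below a small absolute constant requires $n\ge\min\{k,e^{N/8}\}$. For every $k$, error $\varepsilon$ is achievable with $n=O(2^N/\varepsilon^2)$.

For the same groups and binary labels, $O(\log N)$ samples give constant error [HPS24]. This family has $d\le\log_2(N+1)$. So with unboundedly many labels, constant error can require $2^{2^{\Omega(d)}}$ samples. Corollary 7.1 shows that $2^{2^{O(d)}}$ samples always suffice.

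## 8 Discussion and Future Work

The cost of multigroup robustness grows with the number of labels only until it reaches a limit set by the geometry of the groups. That limit is polynomial in $1/\varepsilon$ for groups defined by a few numerical attributes, and exponential in the number of unrelated binary attributes.

Three gaps remain. We do not know whether the factor $\min\{d^*,\log(2n)\}$ in Theorem 4.6 can be made an absolute constant. The upper bound in Theorem 4.7 depends on $\log|X|$, and we have no efficient implementation of it. Finally, our algorithms train from scratch, so we do not extend the guarantee of [HPS24] that post-processing preserves the loss of a given base learner.

## A Missing Proofs

### A.1 Section 4

*Proof of Lemma 4.5.* A vote with weights $\pi$ satisfies $|f(x,y)-f(x',y)|\le d_\pi(x,x')$. If $u$ wins by $t$ at $x$ and $u'\ne u$ wins by $t$ at $x'$, then

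$$2t\le[f(x,u)-f(x',u)]+[f(x',u')-f(x,u')]\le2d_\pi(x,x').\tag{2}$$

*Upper bounds.* Take $r$ points and votes $f_b$ as in Definition 4.4, and let $\pi_b$ be the weights of $f_b$. For uniform $b$ and $i\ne j$, the winners at $z_i$ and $z_j$ differ with probability at least $1/2$. By (2), the points are $\gamma/2$-separated under $\mathbb E_b\pi_b$. Hence $r\le P(\gamma/2)$.

For every $b$ we also have

$$\sum_i(2b_i-1)\big(f_b(z_i,u_i^1)-f_b(z_i,u_i^0)\big)\ge\gamma r.$$

Votes are convex combinations of the $2^k|\mathcal C|$ functions $\mathbf 1_C(x)a(y)$ with $a\in\{\pm1\}^Y$. By the maximal inequality for sums of random signs, the left side has expectation at most $2\sqrt{2r\ln(2^k|\mathcal C|)}$. This gives $r\le8(k+\ln|\mathcal C|)/\gamma^2$.

*Lower bounds.* Let $z_1,\dots,z_r$ be $2\gamma$-separated under $d_\pi$, with $2r\le k$. Choose $2r$ distinct labels $u_i^t$. Put

$$g_b(x,u_i^t)=-d_\pi(x,z_i)+2\gamma\mathbf 1[t=b_i],$$

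and let $g_b=0$ on the other labels. At $z_i$, label $u_i^{b_i}$ has score $2\gamma$ and every other label has score at most $0$. We can write

$$g_b(x,u_i^t)=\mathbb E_{C\sim\pi}\big[\mathbf 1_C(x)(2\cdot\mathbf 1_C(z_i)-1)\big]+\big(2\gamma\mathbf 1[t=b_i]-\mathbb E_{C\sim\pi}\mathbf 1_C(z_i)\big).$$

Both summands are votes, the second using the group $X$. So $g_b/2$ is a vote, and $F_k(\gamma)\ge r$.

Next fix two labels $u^0,u^1$ and let $a_t(y)=2\cdot\mathbf 1[y=u^t]-1$. Under the vote $\frac23\mathbf 1_C(x)a_1(y)+\frac13a_0(y)$, label $u^1$ wins by $2/3$ on $C$, and $u^0$ wins by $2/3$ off $C$. So $F_k(\gamma)\ge d$.

*Number of winners.* By (2), at most $\min\{k,P(2\gamma)\}$ labels win by $2\gamma$ under one vote. By the first lower bound, this is at most $2F_k(\gamma)+1$. ∎

### A.2 Section 5

*Proof of Lemma 5.2.* Let $\beta$ be the bound of Fact 3.1 for $V=V(\mathcal H)$. With probability at least $1-\delta$ over the features,

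$$|M_{\mathcal D}(q,C,A)-M_S(q,C,A)|\le\beta$$

for all $C$, $A$ and $q\in\mathcal H$. By linearity this extends to $q\in\operatorname{conv}\mathcal H$, and so to $p$ and $p'$. Suppressing $C$ and $A$, we also have

$$|nM_S(p)-N_S|\le n\alpha,\qquad|mM_{S'}(p')-N_{S'}|\le m\alpha,$$

$$|nM_S(p')-mM_{S'}(p')|\le|(S\Delta_XS')\cap C|.$$

The triangle inequality gives (1) with error $(1+m/n)\alpha+2\beta\le3\alpha+2\beta$.

For a fixed $A$, the sets $C\times A$ have VC dimension at most $d\le V(\mathcal H)$. A second application of Fact 3.1 compares $N_S(C,A)/n$ with $Q(C\times A)$. Using $\delta/2$ in both applications proves multiaccuracy for fixed questions. ∎

*Proof of Lemma 5.3.* Consider the bilinear payoff $\frac1{|S|}\sum_i\big(f(x_i,y_i)-f(x_i,p)\big)$. For each vote $f$, responsiveness with $\mu=\mathcal D_S$ gives an $h\in\mathcal H$ with payoff at most $\alpha$. By the minimax theorem, one $p\in\operatorname{conv}\mathcal H$ has payoff at most $\alpha$ against every vote. Take $f=\pm\mathbf 1_C(x)\mathbf 1_A(y)$. ∎

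The lower bound initially yields only one-sided deviation bounds. Because these hold for every distribution, they can be reversed. Below, $\widehat{\mathbb E}$ is the average over $n$ i.i.d. points from $\mathcal D$.

**Lemma A.1.** Let $\mathcal G\subseteq[-1,1]^X$ contain a constant function. Suppose that for every $\mathcal D$, we have $\sup_g(\widehat{\mathbb E}g-\mathbb E_{\mathcal D}g)\le\beta$ with probability at least $1/2$. Then for every $\mathcal D$, with probability at least $0.99$,

$$\sup_g(\mathbb E_{\mathcal D}g-\widehat{\mathbb E}g)\le200(\beta+n^{-1/2}).$$

*Proof.* Changing one point changes the first supremum by at most $2/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. A mean is within one standard deviation of any median. Hence, for every distribution,

$$\mathbb E\sup_g(\widehat{\mathbb E}g-\mathbb E_{\mathcal D}g)\le\beta+n^{-1/2}.\tag{3}$$

Draw $2n$ points from $\mathcal D$. Let $E_1$, $E_2$ and $E_{12}$ average over the first half, the second half and all points. Jensen's inequality gives

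$$\mathbb E\sup_g(\mathbb E_{\mathcal D}g-E_1g)\le\mathbb E\sup_g(E_2g-E_1g)=2\,\mathbb E\sup_g(E_2g-E_{12}g).$$

By exchangeability, we may replace the second half by a uniform $n$-subset $T\subseteq[2n]$.

Condition on the $2n$ points and generate $T$ as follows, in the manner of [Hoe63]. Draw $n$ indices with replacement, and extend the set of drawn indices uniformly to a set of size $n$. Given $T$, each drawn index is uniform on $T$. So the average over $T$ is the conditional expectation of the average over the drawn indices.

Jensen's inequality and (3), applied to the empirical distribution of the $2n$ points, bound the last display by $2(\beta+n^{-1/2})$. The supremum is nonnegative because $\mathcal G$ contains a constant, so Markov's inequality completes the proof. ∎

*Proof of Lemma 5.4.*

**A one-sided bound.** Fix $\mathcal D$ and two labels $v_0\ne v_1$. With probability at least $0.97$, the features satisfy robustness, and unanimity for both labels. Let $S$ be any labeling and $p=\mathcal A(S)$.

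If $v_t\notin A$, compare $S$ with the dataset $S'$ in which every label is $v_t$. Then $N_{S'}(C,A)=0$ and $M_{\mathcal D}(\mathcal A(S'),C,A)\le\varepsilon$. So (1) gives $M_{\mathcal D}(p,C,A)\le N_S(C,A)/n+2\varepsilon$. Splitting an arbitrary $A$ into $A\cap\{v_0\}$ and $A\setminus\{v_0\}$ yields

$$M_{\mathcal D}(p,C,A)\le N_S(C,A)/n+4\varepsilon\quad\text{for all }S,C,A.\tag{4}$$

With $A=Y$, this says that $\mathcal D(C)-\mathcal D_S(C)\le4\varepsilon$ for all $C$.

**The bound on $n$.** Choose $C$ and $\mathcal D$ with $\mathcal D(C)=1/2$. The variable $Z=\mathcal D(C)-\mathcal D_S(C)$ is symmetric, with $\mathbb EZ^2=1/(4n)$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge1/(4\sqrt n)]\ge3/32>0.03$. Hence $n^{-1/2}\le16\varepsilon$.

**Property 1.** Apply Lemma A.1 to $\{-\mathbf 1_C:C\in\mathcal C\}$ with $\beta=4\varepsilon$. For every $\mathcal D$, with probability at least $0.99$, all groups satisfy $\mathcal D(C)\ge\mathcal D_S(C)-4000\varepsilon$. Together with (4) for $Y\setminus A$, this gives

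$$M_{\mathcal D}(p,C,A)=\mathcal D(C)-M_{\mathcal D}(p,C,Y\setminus A)\ge N_S(C,A)/n-4004\varepsilon.$$

So Property 1 holds with error $\alpha=4004\varepsilon$ and probability at least $0.96$.

**Property 2.** On that event, the errors for single labels have absolute sum at most $2\alpha$ in each group. Therefore every vote and every labeling satisfy

$$\Big|\mathbb E_{\mathcal D}f(x,p)-\frac1n\sum_if(x_i,y_i)\Big|\le2\alpha.$$

If the labels maximize $f$, it follows that

$$\widehat{\mathbb E}f^{\max}\le\mathbb E_{\mathcal D}f(x,p)+2\alpha\le\mathbb E_{\mathcal D}f^{\max}+2\alpha.\tag{5}$$

Thus Lemma A.1 applies with $\beta=2\alpha$ to the class of all functions $f^{\max}$, which contains $0$. With probability at least $0.99$, all votes satisfy $\mathbb E_{\mathcal D}f^{\max}\le\widehat{\mathbb E}f^{\max}+O(\varepsilon)$. Combining this with the first inequality of (5) proves Property 2. The total failure probability is at most $0.05$. ∎

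*Proof of Theorem 5.5.* Put $\gamma=120K\varepsilon$. We claim that $\rho_k(n)\le5\gamma$. This is immediate if $\gamma>1/2$. It also holds if $F_k(\gamma)\le1$, because $n\gamma^2\ge1$ by Lemma 5.4. Otherwise take points $z_1,\dots,z_r$, labels and votes as in Definition 4.4, with $r$ even and $r\ge F_k(\gamma)/2$.

For $\sigma\in\{\pm1\}^{r/2}$, define

$$\mathcal D_\sigma(z_{2j})=\frac{1+\gamma\sigma_j}{r},\qquad\mathcal D_\sigma(z_{2j-1})=\frac{1-\gamma\sigma_j}{r}.$$

Call a sequence of $n$ of these points *good for $\sigma$* if both properties of Lemma 5.4 hold for $\mathcal D_\sigma$.

**A good sample nearly determines $\sigma$.** Suppose that one sequence is good for both $\sigma$ and $\sigma'$, and that these differ in a fraction $\eta$ of their coordinates. Let $w_i=\mathcal D_\sigma(z_i)-\mathcal D_{\sigma'}(z_i)$. Then

$$\sum_i|w_i|=2\gamma\eta,\qquad|w_i|\le2\gamma/r\le4\gamma\,\mathcal D_\sigma(z_i).$$

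For $b\in\{0,1\}^r$, let $p_b$ be the output when every copy of $z_i$ is labeled $u_i^{b_i}$. Property 1 for the group $X$, used for both distributions, gives

$$\Big|\sum_iw_i\,p_b(z_i,A)\Big|\le2K\varepsilon\quad\text{for every }A.$$

Property 2 for $f_b$ gives

$$\sum_i\mathcal D_\sigma(z_i)\big(1-p_b(z_i,\{u_i^{b_i}\})\big)\le K\varepsilon/\gamma.$$

Since $|p_b(z_i,A)-\mathbf 1_A(u_i^{b_i})|\le1-p_b(z_i,\{u_i^{b_i}\})$, these bounds imply

$$\Big|\sum_iw_i\,\mathbf 1_A(u_i^{b_i})\Big|\le6K\varepsilon\quad\text{for all }b\text{ and }A.\tag{6}$$

Let $J$ be the set of indices $i$ for which $A$ contains exactly one of $u_i^0,u_i^1$. A uniformly random $A$ puts each $i$ in $J$ with probability $1/2$. So we can fix $A$ with $\sum_{i\in J}|w_i|\ge\gamma\eta$. Choose $b$ so that, for $i\in J$, we have $u_i^{b_i}\in A$ exactly when $w_i>0$. Applying (6) to $b$ and to its complement gives

$$\gamma\eta\le\sum_{i\in J}|w_i|=\sum_iw_i\big(\mathbf 1_A(u_i^{b_i})-\mathbf 1_A(u_i^{1-b_i})\big)\le12K\varepsilon.$$

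Hence $\eta\le1/10$.

**Recovering $\sigma$ takes many samples.** Given a sample from $\mathcal D_\sigma$, output any sign vector for which it is good, or an arbitrary vector if there is none. The expected fraction of wrong coordinates is at most $0.1+0.05$.

We now use Assouad's argument. If two sign vectors differ in one coordinate, their distributions have KL divergence

$$\frac{2\gamma}r\ln\frac{1+\gamma}{1-\gamma}\le\frac{8\gamma^2}{r}.$$

By Pinsker's inequality, their $n$-fold products are within total variation $\sqrt{4n\gamma^2/r}$. For uniform $\sigma$, every estimator therefore errs on each coordinate with probability at least $\frac12\big(1-\sqrt{4n\gamma^2/r}\big)$. Comparing with $0.15$ gives $r\le9n\gamma^2$. Thus

$$F_k(5\gamma)\le F_k(\gamma)\le18n\gamma^2\le n(5\gamma)^2,$$

which proves the claim.

**Many labels.** Let $k\ge2n$. It remains to show that $\rho(n)\le2\rho_k(n)$, which is immediate if $\rho_k(n)\ge1/2$. For $\rho_k(n)<t<1/2$, Lemma 4.5 gives

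$$\min\{P(2t),n\}\le F_k(t)\le nt^2<n.$$

So $P(2t)\le n(2t)^2$, and $\rho(n)\le2t$. ∎

### A.3 Section 6

*Proof of Lemma 6.2.* Write $\mu=\mathcal D_S$. The entropy of $\Pi$ under $\mu$ starts at $0$ and never exceeds $\log_2m$ bits. The binary entropy function satisfies $H_2(q)\ge4q(1-q)$. So each iteration increases the entropy by $\sum_B\mu(B)H_2(q_B)>4\alpha$, which bounds the number of iterations.

The output is the expectation of a function that draws one label for each cell. It therefore lies in $\operatorname{conv}\mathcal H_s$.

Finally,

$$N_S(C,A)/m-M_S(p,C,A)=\sum_B\mu(B)\,\mathbb E_B\big[(\mathbf 1_C(x)-q_B)\mathbf 1_A(y)\big],$$

where $\mathbb E_B$ averages over the records in $B$. The positive and negative parts of $\mathbf 1_C-q_B$ each have mean $q_B(1-q_B)$. So the sum has absolute value at most $\operatorname{imp}_\mu(C\mid\Pi)\le\alpha$. ∎

*Proof of Lemma 6.4.* Fix $\mu$ and a vote $f$ with weights $\pi$. Draw $C_1,\dots,C_{s+1}$ independently from $\pi$, and let $\Pi$ be the partition generated by the first $s$. For fixed groups and $x\sim\mu$, the support of $(\mathbf 1_{C_j}(x))_j$ has VC dimension at most $d^*$. Fact 3.2 and exchangeability give

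$$\mathbb E\operatorname{imp}_\mu(C_{s+1}\mid\Pi)\le\frac{d^*}{s+1}.$$

Fix $C_1,\dots,C_s$ for which this bound holds in expectation over $C_{s+1}$.

Let $B(x)$ be the cell of $x$, and let $\bar f(x,y)$ be the $\mu$-average of $f(\cdot,y)$ on that cell. Choose $h\in\mathcal H_s$ to maximize $\bar f$ on each cell of positive mass. For every label $y$,

$$|f(x,y)-\bar f(x,y)|\le e(x):=\mathbb E_{C\sim\pi}\big|\mathbf 1_C(x)-\mu(C\mid B(x))\big|.$$

Hence $f^{\max}(x)-f(x,h(x))\le2e(x)$. The lemma follows from $\mathbb E_\mu e(x)=2\,\mathbb E_{C\sim\pi}\operatorname{imp}_\mu(C\mid\Pi)$. ∎

*Proof of Lemma 6.5.* Write $F=F_k(\gamma)$. For a vote $f$, let $w_f(x)$ be the label that wins by $2\gamma$ at $x$, and leave $w_f(x)$ undefined if there is none.

**Extending the clear winners.** Encode labels with $\lceil\log_2k\rceil$ bits. Each bit position turns the functions $w_f$ into a class of partial Boolean functions. Suppose that this class shatters $r\ge F$ points. The $w_f$ that are defined on all of these points then give at least $2^r$ labelings, and have Natarajan dimension at most $F$. Fact 3.3 gives $2^r\le(erk^2/F)^F$, so $r=O(F\log k)$.

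Apply Fact 3.4 to each bit position. Define a class $\mathcal W\subseteq Y^X$ as follows. A member is specified by one total function for each bit position and a nonempty list of at most $2F+1$ labels. It outputs the decoded label if that label is on the list, and the first listed label otherwise. By Lemma 4.5, every $w_f$ extends to a member of $\mathcal W$. Each member takes at most $2F+1$ values, and

$$\log|\mathcal W|=O(F\log^2k\,\log^2|X|).$$

**Creating clear winners.** Let $\lambda=4\ln(4k)$. A *$t$-shift* is a vector $\xi\in[0,\lambda t]^Y$ of independent exponential variables of mean $4t$, each truncated at $\lambda t$. We claim that for every $v\in\mathbb R^Y$, with probability at least $1/2$, some coordinate of $v+\xi$ exceeds all others by at least $t$.

Before truncation, $\Pr[\xi_y\ge\tau+t]\ge e^{-1/4}\Pr[\xi_y\ge\tau]$ for every real $\tau$. Conditioning on the other coordinates shows that $y$ wins by $t$ with at least $e^{-1/4}$ times its probability of being a maximizer. Summing these disjoint events over $y$ gives probability at least $e^{-1/4}\ge3/4$. Truncation changes $\xi$ with probability at most $1/4$, which proves the claim.

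**The class.** Choose $L=O(\log(1/\gamma))$ with $2(L+1)2^{-L}\le\gamma$. Given an $L\times L$ array of functions $h_{ij}\in\mathcal W$, say that row $i$ *agrees* at $x$ if $h_{i1}(x)=\dots=h_{iL}(x)$. Let $h(x)$ be the common value of the first agreeing row, or $h_{11}(x)$ if no row agrees. Let $\mathcal H$ consist of all such $h$.

Each $h$ takes at most $L(2F+1)$ values. So there are at most $2^\Lambda$ sets $h^{-1}(A)$, where

$$\Lambda=L^2\log_2|\mathcal W|+L(2F+1).$$

By Sauer's lemma, $V=V(\mathcal H)$ satisfies $2^V\le2^\Lambda(eV/d)^d$. Since $d\le F$, this gives $V=O(\Lambda)$, as required.

**Responsiveness.** Put $t_1=4\gamma$, $t_2=(1+\lambda)t_1$ and $R=\lambda(t_1+t_2)=O(\gamma\log^2k)$. Every nonempty class is $2$-responsive, so assume $R\le1$.

Given a vote $f$, draw independent $t_2$-shifts $\xi_i$ and $t_1$-shifts $\xi_{ij}$ for $i,j\le L$. Because $X\in\mathcal C$ and $R\le1$, each function

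$$f_{ij}(x,y)=\tfrac12\big(f(x,y)+\xi_i(y)+\xi_{ij}(y)\big)$$

is a vote. Let $h_{ij}\in\mathcal W$ extend $w_{f_{ij}}$, and let $h\in\mathcal H$ be the resulting function. Fix a point $x$ and consider two events.

- *Some row agrees at $x$.* With probability at least $1/2$, some label wins by $t_2$ in $f(x,\cdot)+\xi_i$. That label then wins by $(t_2-\lambda t_1)/2=2\gamma$ in every $f_{ij}$, so row $i$ agrees. The event therefore fails with probability at most $2^{-L}$.
- *Every row has an entry at which $w_{f_{ij}}(x)$ is defined.* Given $\xi_i$, the entries of row $i$ are defined independently, each with probability at least $1/2$. The event therefore fails with probability at most $L2^{-L}$.

When both events hold, $h(x)$ maximizes some $f_{ij}(x,\cdot)$, and so $f^{\max}(x)-f(x,h(x))\le R$. This difference is always at most $2$, so its expectation is at most $R+\gamma$. Averaging over $x\sim\mu$ shows that some $h\in\mathcal H$ meets the same bound. ∎

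### A.4 Section 7

*Proof of Corollary 7.1.* Haussler's packing bound [Hau95], applied to the dual set system, gives $P(\gamma)\le e(d^*+1)(2e/\gamma)^{d^*}$ for $\gamma\le1$. Hence $\rho(n)=O(n^{-1/(d^*+2)})$. Apply Theorem 4.6. ∎

*Proof of Corollary 7.2.* In each case, $s$ groups generate $O_D(s^D)$ nonempty cells, so $d^*=O_D(1)$. The packing lemma [Hau95; Mat99, Section 5.3] states that a set system with shatter function $O(s^D)$, for $D>1$, has $\gamma$-packings of size $O(\gamma^{-D})$. Applied to the dual system, it gives $P(\gamma)=O_D(\gamma^{-D})$. For $D=1$ the same bound holds because an interval separates at most two consecutive pairs of points. Thus $\rho(n)=O_D(n^{-1/(D+2)})$.

For the lower bound, let $t=\lceil n^{1/(D+2)}\rceil$ and $\gamma=1/(2Dt)$. The subgrid $[t]^D$ is $\gamma$-separated under the uniform distribution on its $D(t-1)$ coordinate thresholds. Therefore $P(\gamma)\ge t^D\ge n/t^2>n\gamma^2$, and $\rho(n)\ge\gamma$. Apply Theorem 4.6. ∎

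*Proof of Corollary 7.3.* A Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of the cube, so a greedy packing gives $P(1/4)\ge e^{N/8}$. By Theorem 5.5, a sufficiently small constant error implies $\rho_k(n)<1/8$. Lemma 4.5 then gives

$$n/64\ge F_k(1/8)\ge\min\{e^{N/8},\lfloor k/2\rfloor\}.$$

For the upper bound, run Algorithm 1 with $\alpha=\varepsilon/6$. Apply Lemma 5.2 with $\mathcal H=Y^X$, for which $V(\mathcal H)\le2^N$. ∎
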